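# The fine-grained complexity of routing speedruns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In games such as Mega Man, a speedrunner chooses the order of the stages, and each cleared stage gives a weapon that saves time in other stages. Lafond (FUN 2018) showed that an optimal order can be found in time $2^{td+O(d+t\log t)}$, up to a polynomial factor. Here $t$ is the treewidth and $d$ the maximum in-degree of the graph of dependencies between stages. We determine, in two settings, how far the coefficient of $td$ can be lowered.

If the time gains are polynomially bounded and the Strong Exponential Time Hypothesis (SETH) holds, the optimal coefficient is $1/2$. Using recent bounds on rectangular matrix multiplication, we reach $1/2+\epsilon$ for every $\epsilon>0$. We show that SETH excludes $1/2-\epsilon$, even when $t$ is the pathwidth.

For pure dynamic programming, meaning $(\min,+)$ circuits such as the one behind Lafond's algorithm, the optimal coefficient is $2/3$. This needs no complexity assumption. The example that proves it also shows that the Harvey–Wood upper bound on the treewidth of line graphs has the best possible leading constant.

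**2012 ACM Subject Classification** Theory of computation → Parameterized complexity and exact algorithms, Theory of computation → Circuit complexity

**Keywords and phrases** Video games, treewidth, SETH, tropical circuits, matrix multiplication, line graphs

## 1 Introduction

A speedrun is planned long before it is played. When the stages of a game can be visited in any order, the runner has to decide which weapons to collect early and which fights to take without the right one. This planning is called *routing*, and an overview of attempts to automate it is given in [5].

Lafond [12] formalized routing as a generalization of feedback arc set. A stage consists of events, and the time saved in an event is determined by the best weapon collected so far. The dependencies between stages form a digraph, say of treewidth $t$ and maximum in-degree $d$. Lafond showed that the problem stays hard when only one of these parameters is bounded. For the two together, he gave an algorithm running in time $O(2^{t(d+\log t)}(2^d+md)\cdot nt)$, for $n$ stages with at most $m$ events each [12, Theorem 9].

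The term $t\log t$ in this exponent comes from feedback arc set, where it is unavoidable under the Exponential Time Hypothesis [3]. The term $td$ is specific to routing, and it dominates once $t$ is large and $d$ is much larger than $\log t$. It arises because the algorithm remembers, for each stage of a bag, which of its $d$ useful weapons are available. We know of no earlier improvement of this term, and of no lower bound for it.

In this paper, we ask for the smallest coefficient that can be put in front of $td$. We first show that, under SETH, no algorithm gets below $1/2$. This holds even with a path decomposition of width $t$, time gains of at most 3, and an additional factor $f(t)2^{O(d)}$ for an arbitrary function $f$. The reduction follows the pattern of Lokshtanov, Marx and Saurabh [13], in which an assignment travels along parallel lanes and is tested one clause at a time.

We then consider *pure dynamic programming*, where the time values are combined only by minima and sums. Lafond's algorithm is of this kind. We construct games on which every such program needs $2^{\frac23td-O(d+t\log d)}$ operations, and we show that $2^{\frac23td+O(d+t\log t)}n$ operations always suffice. Lower bounds in this model go back to Jerrum and Snir [8] (see also [9]), and they were tied to treewidth in [10, 11]. We use their strategy of bounding the number of solutions that one gate can serve. Our contribution is an example that forces the exact coefficient, with an argument that still works when input values may be subtracted.

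The constants $1/2$ and $2/3$ also occur in the work of Harvey and Wood [6], which is the closest to ours on the structural side. For a graph $G$ of maximum degree $\Delta$, they bound the pathwidth of its line graph by about $\frac12\mathrm{pw}(G)\Delta$ and its treewidth by about $\frac23\mathrm{tw}(G)\Delta$, when $\Delta$ is large. Our $2/3$ algorithm is a counterpart of the second bound. They proved that the first constant is sharp, and conjectured that the second bound can be improved [6, Conjecture 5.2]. Our example shows that the constant $2/3$ cannot be lowered.

Finally, we show that other algorithms do better than pure dynamic programming. For polynomially bounded time gains, we reach the coefficient $1/2+\epsilon$, which matches the SETH bound. We evaluate each join of the decomposition as a matrix product, as Dorn did for branch decompositions [4]. We balance this product as in Strassen's bound on the asymptotic rank of an arbitrary tensor [16]. When every stage splits its in-arcs evenly among the three directions at a join, the resulting coefficient is $2\omega/9$, where $\omega$ is the matrix multiplication exponent. The recent bound $\omega\le 9/4$ [15] is thus exactly what is needed in that case. We show that its rectangular extension [1, 17] handles every uneven split as well.

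Section 2 defines the problem and the models. Section 3 contains the SETH lower bound, and Section 4 contains the lower bounds for pure dynamic programming and for line graphs. The two matching algorithms are in Section 5.

## 2 Models, dynamic programs, and problems

We first recall the routing problem of [12], and then say what counts as a pure dynamic program. We write $[k]=\{1,\dots,k\}$.

### Routing

A *game* is a set $\mathbb S$ of $n$ stages, and a *stage* is a finite collection of events. An *event* is a function $e:\mathbb S\to\mathbb N$, where $e(u)$ is the time saved by using the weapon of stage $u$. A weapon cannot be used in its own stage, so we assume $e(v)=0$ for $e\in v$. For $P\subseteq\mathbb S$, let $e(P)=\max_{u\in P}e(u)$, with $e(\emptyset)=0$.

The time lost in stage $v$, when $P$ is the set of stages cleared before it, is
$$cost(v,P)=\sum_{e\in v}\big(e(\mathbb S)-e(P)\big).$$
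The *loss* of an ordering $\pi$ of $\mathbb S$ is $\sum_v cost(v,\{u:u<_\pi v\})$. Its time gain is $\mu$ minus its loss, where $\mu=\sum_v\sum_{e\in v}e(\mathbb S)$. For exact algorithms, maximizing the gain and minimizing the loss are the same problem, which we call ROUTING. We write $\|\mathbb S\|$ for the length of the input.

The *dependency digraph* has an arc $(u,v)$ whenever $e(u)>0$ for some $e\in v$. The in-degrees of a game are those of this digraph. Its tree and path decompositions are those of the underlying undirected graph.

SETH [7] asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.

### Pure dynamic programming

An event $e$ is *plain* if it is given by a nonempty set $N_e$ of stages and a *time* $w_e$, with $e(u)=w_e$ for $u\in N_e$ and $e(u)=0$ otherwise. An ordering *misses* $e$ if no stage of $N_e$ precedes the stage containing $e$.

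A *skeleton* is a game with a set $\mathcal E$ of plain events whose times are left as variables. Its dependency digraph is the one obtained when all times are positive. The *miss vector* of an ordering is the indicator $a\in\{0,1\}^{\mathcal E}$ of the events that it misses. The loss of the ordering is then $\langle a,w\rangle$.

A *pure dynamic program* for a skeleton is a circuit that outputs the minimum loss for every $w\in\mathbb N^{\mathcal E}$. Each input gate holds a linear form in $w$ with integer coefficients. Every other gate takes the minimum or the sum of two earlier gates.

The circuit may depend on the skeleton in any way, and it need not follow a tree decomposition. The coefficients of the inputs may be negative. Hence the model also covers $(\max,+)$ circuits for the gain, after a change of sign. It covers the recurrences of [12, Section 4] as well, including the subtraction at join nodes, since each $cost(v,P)$ is a linear form in $w$.

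## 3 Corridors: a lower bound under SETH

Both of our lower bounds use stages that act as on/off switches. We describe this gadget first.

### Switches and hubs

A *system* consists of a set $Y$ of *switches* and a set of *hubs*. Each switch $y$ has an integer *price* $\lambda_y\ge1$. Each hub $h$ has a *scope* $sc(h)\subseteq Y$ and a collection of *clauses*, which are nonempty subsets of $sc(h)$ with positive integer weights. For $P\subseteq Y$, let $val(P)$ be the total price of $P$ plus the total weight of the clauses disjoint from $P$.

The *game of a system* has one stage for each hub and two stages $y^-,y^+$ for each switch. Its events are the following plain events.

- Stage $y^+$ has one event $e_y$, with set $\{y^-\}$ and time $\lambda_y$.
- For each hub $h$ with $y\in sc(h)$, stage $y^-$ has an event with set $\{h\}$ and time $\lambda_y+1$.
- For each clause $C$ of $h$, stage $h$ has an event with set $\{y^+:y\in C\}$, whose time is the weight of $C$.

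For $P\subseteq Y$, let $a(P)$ be the indicator vector of the events $e_y$ with $y\in P$, together with the events of the clauses disjoint from $P$.

▶ **Lemma 1.** *The minimum loss in the game of a system is $\min_P val(P)$. The miss vectors of the optimal orderings are exactly the vectors $a(P)$ for which $P$ minimizes $val$.*

**Proof.** Given $P$, clear the stages $y^+$ with $y\in P$, then the hubs, then all stages $y^-$, and then the remaining stages. This ordering has miss vector $a(P)$ and loss $val(P)$.

Conversely, given an ordering $\pi$, let $P$ be the set of switches $y$ such that $\pi$ misses an event of $y^-$ or $y^+$. If $y\notin P$, then $h<_\pi y^-<_\pi y^+$ for every hub $h$ with $y\in sc(h)$. Thus $\pi$ misses every clause disjoint from $P$. For $y\in P$, at least $\lambda_y$ is lost in $y^-$ and $y^+$, with equality only if $e_y$ is the only event missed there. So the loss of $\pi$ is at least $val(P)$, with equality only if its miss vector is $a(P)$. ◀

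A *corridor* with $p$ lanes, bundle size $q$ and length $m$ is a system of the following shape.

- The switches are partitioned into *bundles* $Y_{b,j}=\{y_{b,j,1},\dots,y_{b,j,q}\}$, for $b\in[p]$ and $j\in[2m]$. We call $b$ the *lane* of the bundle, and put $Y_{b,0}=Y_{b,2m+1}=\emptyset$.
- For $b\in[p]$ and $0\le j\le 2m$, there is a *link hub* $h_{b,j}$ with scope $Y_{b,j}\cup Y_{b,j+1}$. The hubs $h_{b,0}$ are the *entrances*.
- For $r\in[m]$, there is a *check hub* $c_r$ whose scope is contained in $\bigcup_b(Y_{b,2r-1}\cup Y_{b,2r})$.

A switch lies in at most three scopes, so the stages $y^-$ and $y^+$ have in-degree at most 3. The in-degree of a hub is at most the size of its scope.

▶ **Lemma 2.** *The game of a corridor with $p$ lanes has a path decomposition of width $p+3$ whose first bag contains all the entrances.*

**Proof.** List the triples $(j,b,i)\in[2m]\times[p]\times[q]$ in lexicographic order. For each of them, with $y=y_{b,j,i}$, take the bag
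$$\{h_{1,j},\dots,h_{b,j}\}\cup\{h_{b,j-1},\dots,h_{p,j-1}\}\cup\{c_{\lceil j/2\rceil},\,y^-,\,y^+\}.$$
It has $p+4$ stages, and it covers all arcs incident with $y^-$ or $y^+$. Every arc is of this kind for some $y$, and the bags containing any given stage are consecutive. ◀

### The reduction

A link hub spends half of its in-arcs on each of two bundles. A lane can therefore carry $d/2$ bits.

▶ **Theorem 3.** *Assume SETH, and fix $t\ge4$ and $\delta>0$. Then ROUTING cannot be solved in time $2^{((t-3)/2-\delta)d}\,\|\mathbb S\|^{O(1)}$, even if a path decomposition of width $t$ is given and no event saves more than 3 units of time.*

*In particular, under SETH there is no algorithm with running time $f(t)\,2^{(1/2-\epsilon)td+cd}\,\|\mathbb S\|^{O(1)}$, for any function $f$ and constants $\epsilon>0$ and $c$.*

**Proof.** Put $p=t-3$. We may assume $\delta<p/2$. Let $\varphi$ be a $k$-CNF formula with $m\ge1$ distinct clauses. After adding fewer than $p$ unused variables, it has $\nu=pq$ variables $x_{b,i}$, with $b\in[p]$ and $i\in[q]$. We build a corridor with $p$ lanes, bundle size $q$ and length $m$.

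For $1\le j<2m$, the hub $h_{b,j}$ has the $q$ clauses $\{y_{b,j,i},y_{b,j+1,i}\}$, each of weight 2. We call them *pairs*. The other link hubs have no clauses. The price of a switch is the number of pairs containing it, which is 1 or 2.

The hub $c_r$ has a single clause of weight 1, equal to its scope. It contains $y_{b,2r,i}$ if $x_{b,i}$ occurs positively in the $r$-th clause of $\varphi$, and $y_{b,2r-1,i}$ if it occurs negatively. All times in the resulting game are at most 3.

Share the price of each switch equally among its pairs. A pair then contributes 1 to $val(P)$ if exactly one of its switches is in $P$, and 2 otherwise. Hence $val(P)\ge pq(2m-1)$. Equality holds if and only if membership in $P$ alternates along each sequence $y_{b,1,i},\dots,y_{b,2m,i}$ and $P$ meets the clause of every check hub.

Alternating sets correspond to truth assignments, where $x_{b,i}$ is true when $P$ contains the even positions of its sequence. Such a set meets the clause of $c_r$ exactly when the assignment satisfies the $r$-th clause of $\varphi$. By Lemma 1, the minimum loss equals $pq(2m-1)$ if and only if $\varphi$ is satisfiable.

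Lemma 2 gives a path decomposition of width $t$. For large $\nu$ we have $d\le\max\{2q,k,3\}=2q$. The supposed algorithm would thus decide $\varphi$ in time $2^{(1-2\delta/p)\nu}$, up to a polynomial factor. Since $2\delta/p$ does not depend on $k$, this contradicts SETH.

For the last statement, fix $t\ge 4$ so large that $(1/2-\epsilon)t+c\le(t-3)/2-1$. ◀

## 4 Crossroads: a lower bound for pure dynamic programming

We now let three corridors start from the same entrances. Let $p\ge2$, let $q\ge2$ be even, and put $m=\binom p2$.

Take three disjoint corridors with $p$ lanes, bundle size $q$ and length $m$. Number the pairs of lanes from 1 to $m$. If the $r$-th pair is $\{b,b'\}$, then in each corridor the check hub $c_r$ has scope $Y_{b,2r}\cup Y_{b',2r}$. For each $b$, merge the three entrances of lane $b$ into one hub $J_b$, whose scope is the union of their scopes. Finally, give every hub all the nonempty subsets of its scope as clauses. We call the result the *crossroads*. Its game, with the times left as variables, is a skeleton.

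This skeleton has maximum in-degree $3q$. Its treewidth is at most $p+3$, since the three decompositions of Lemma 2 can be attached to a central bag $\{J_1,\dots,J_p\}$.

A *track* is one lane of one corridor, so there are $3p$ tracks. Two tracks *meet* if they lie in the same corridor or have the same lane number. In particular, a track meets itself. The check hubs and the hubs $J_b$ ensure the following property.

> (★) If two tracks meet, then the scope of some hub contains a whole bundle of each.

A set $P$ of switches is *coherent* if each track has a *label* in $\{0,1\}^q$, with exactly $q/2$ ones, that is the indicator of $P$ on every bundle of the track. There are $Q^{3p}$ coherent sets, where $Q=\binom q{q/2}$.

We need one fact from linear algebra. For a hub $h$ and sets $C,R\subseteq sc(h)$, let $\chi_C(R)$ be 1 if $C\cap R=\emptyset$, and 0 otherwise. After complementing $R$, the matrix $(\chi_C(R))$ is the inclusion matrix of the subsets of $sc(h)$, which is triangular with ones on the diagonal. This has two consequences.

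- Every integer-valued function of $R$ is an integer combination of the functions $\chi_C$.
- Since $\chi_\emptyset=1$, the vectors $(\chi_C(R))_{C\ne\emptyset}$, for $R\subseteq sc(h)$, are affinely independent.

▶ **Lemma 4.** *There are positive integer prices and weights on the crossroads for which the minimizers of $val$ are exactly the coherent sets.*

**Proof.** For a hub $h$, put $s_h=|sc(h)|/2$. Let $\phi_h(R)=0$ if $R=P\cap sc(h)$ for some coherent $P$, and let $\phi_h(R)=1$ otherwise. Write $\phi_h=\sum_C\alpha_{h,C}\chi_C$ with integer coefficients, and take an integer $M$ larger than every $|\alpha_{h,C}|$.

Give clause $C$ of hub $h$ the weight $M+\alpha_{h,C}$, and give switch $y$ the price $\sum_{h:\,y\in sc(h)}M2^{s_h}$. Exactly $2^{2s_h-|R|}-1$ clauses of $h$ are disjoint from $R$. Hence, up to an additive constant,
$$val(P)=\sum_h\Big(M\psi_h\big(|P\cap sc(h)|\big)+\phi_h\big(P\cap sc(h)\big)\Big),\qquad\text{where }\psi_h(k)=2^{2s_h-k}+2^{s_h}k.$$

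The difference $\psi_h(k+1)-\psi_h(k)=2^{s_h}-2^{2s_h-k-1}$ is nonpositive for $k<s_h$ and positive for $k\ge s_h$. So $s_h$ minimizes $\psi_h$, and a coherent set minimizes all terms of the sum at once. Every minimizer must therefore make all the $\phi_h$ vanish. The link hubs then force consecutive bundles of a track to carry the same word, with $q/2$ ones. Thus every minimizer is coherent. ◀

### What one gate can do

Let $A=\{a(P):P\text{ is coherent}\}$. A vector of $A$ determines the $3p$ labels and is determined by them.

We say that a track *varies* in a set $X\subseteq\mathbb Z^{\mathcal E}$ if two vectors of $X$ differ in a coordinate $e_y$ with $y$ in the first bundle of the track. We call $X$ *wide* if tracks from at least two corridors vary in it. Sums of sets are Minkowski sums.

▶ **Lemma 5.** *Let $X_1,X_2,X_3\subseteq\mathbb Z^{\mathcal E}$ be nonempty sets with $X_1+X_2+X_3\subseteq A$. Then at most one of them is wide. If none is wide, then $|X_1+X_2+X_3|\le Q^p$.*

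**Proof.** We claim that if $\tau$ varies in $X_i$ and $\tau'$ varies in $X_j$, with $i\ne j$, then the tracks $\tau$ and $\tau'$ do not meet. Suppose that they do, say with $i=1$ and $j=2$, and let $h$ be a hub given by (★). Choose $x_1,x_1'\in X_1$ witnessing that $\tau$ varies, $x_2,x_2'\in X_2$ witnessing that $\tau'$ varies, and any $x_3\in X_3$. The four vectors
$$x_1+x_2+x_3,\qquad x_1'+x_2+x_3,\qquad x_1+x_2'+x_3,\qquad x_1'+x_2'+x_3$$
lie in $A$. Let $R_0,R_1,R_2,R_3$ be the intersections of their coherent sets with $sc(h)$.

The first and last vectors have the same sum as the middle two. On the clauses of $h$, the four vectors equal $(\chi_C(R_k))_{C\neq\emptyset}$ for $k=0,\dots,3$. Affine independence gives $R_0=R_1$ or $R_0=R_2$. But the first two vectors give different labels to $\tau$, and $sc(h)$ contains a bundle of $\tau$, so $R_0\neq R_1$. In the same way, $\tau'$ gives $R_0\ne R_2$. This proves the claim.

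There are only three corridors, so two wide sets would have varying tracks in a common corridor. The claim excludes this.

Now suppose that no $X_i$ is wide, and consider the tracks that vary in at least one $X_i$. Two distinct such tracks have different lane numbers. Indeed, if they vary in the same set then they lie in the same corridor, and otherwise they do not meet. So there are at most $p$ of them. Every other track has a constant label on $X_1+X_2+X_3$, which gives the bound. ◀

▶ **Theorem 6.** *For all $t\ge5$ and $d\ge6$, there is a skeleton of treewidth at most $t$ and in-degree at most $d$, with $O(t^3d)$ stages and $O(t^32^d)$ events, for which every pure dynamic program has at least*
$$\frac12\binom{2\lfloor d/6\rfloor}{\lfloor d/6\rfloor}^{2(t-3)}=2^{\frac23td-O(d+t\log d)}$$
*gates.*

**Proof.** Take the crossroads with $p=t-3$ and $q=2\lfloor d/6\rfloor$. It has $O(p^3q)$ switches and $O(p^3)$ hubs, with fewer than $2^d$ clauses per hub. We show that a pure dynamic program needs $Q^{2p}/2$ gates. The asymptotic form then follows from $Q\ge2^q/(q+1)$.

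Each gate $g$ computes $\min_{x\in W_g}\langle x,w\rangle$ for a finite set $W_g\subseteq\mathbb Z^{\mathcal E}$. This set is a singleton at an input, a union at a minimum gate, and a Minkowski sum at a sum gate. Let $w^*$ be the vector of times given by Lemma 4, and let $V_g$ be the set of minimizers of $\langle\cdot,w^*\rangle$ in $W_g$. At a sum gate with children $g_1,g_2$, we have $V_g=V_{g_1}+V_{g_2}$. At a minimum gate, $V_g$ is the union of the sets $V_{g'}$ of the children that attain the minimum at $w^*$.

We first show that $V_o=A$ for the output gate $o$. By homogeneity and continuity, the circuit computes the minimum loss for all real $w\ge0$. All coordinates of $w^*$ are positive, so this applies to $w^*+\theta z$ for any $z\in\mathbb R^{\mathcal E}$ and all small $\theta>0$. By Lemmas 1 and 4, the miss vectors that are optimal at $w^*$ form the set $A$. Comparing the terms linear in $\theta$ gives
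$$\min_{x\in V_o}\langle x,z\rangle=\min_{a\in A}\langle a,z\rangle\qquad\text{for all }z.$$
Thus $V_o$ and $A$ have the same convex hull. As $A$ consists of 0/1 vectors, its elements are the only integer points of this hull, and each of them is a vertex. Hence $V_o=A$.

For a gate $g$, let $U_g=\{u\in\mathbb Z^{\mathcal E}:u+V_g\subseteq A\}$. We say that $a\in A$ *passes through* $g$ if $a\in U_g+V_g$. Fix $a\in A$. It passes through $o$, and $V_o$ is wide. In a topological order of the circuit, let $g$ be the first gate such that $a$ passes through $g$ and $V_g$ is wide. This gate is not an input, because a singleton is not wide. By Lemma 5 applied to $U_g+V_g+\{0\}$, the set $U_g$ is not wide.

*Sum gates.* Suppose that $g$ is the sum of $g_1$ and $g_2$. Write $a=u+x_1+x_2$ with $u\in U_g$ and $x_i\in V_{g_i}$. Then $u+x_2\in U_{g_1}$, so $a$ passes through $g_1$, and likewise through $g_2$. By the choice of $g$, neither $V_{g_1}$ nor $V_{g_2}$ is wide. By Lemma 5, the set $U_g+V_{g_1}+V_{g_2}$, which contains $a$, has at most $Q^p$ elements.

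*Minimum gates.* Otherwise, $g$ has a child $g'$ with $V_{g'}\subseteq V_g$ and $a\in U_g+V_{g'}$. Since $U_g\subseteq U_{g'}$, the vector $a$ passes through $g'$, so $V_{g'}$ is not wide. By Lemma 5, the set $U_g+V_{g'}$ has at most $Q^p$ elements.

We have covered the $Q^{3p}$ elements of $A$ by sets of size at most $Q^p$, using at most two sets per gate. There are therefore at least $Q^{2p}/2$ gates. ◀

### The treewidth of line graphs

Harvey and Wood [6, Theorem 1.3] proved that the line graph $L(G)$ of a graph $G$ with maximum degree $\Delta$ satisfies
$$\mathrm{tw}(L(G))\le\tfrac23(\mathrm{tw}(G)+1)\Delta+\tfrac13\mathrm{tw}(G)^2+\tfrac13\Delta-1.$$
The next proposition shows that this bound is attained up to a factor $1+o(1)$, as $p$ and $q/p$ tend to infinity.

▶ **Proposition 7.** *For every $p\ge2$ and every even $q\geq 2$, there is a graph $G$ with treewidth at most $p+2$ and maximum degree $\Delta=3q$ such that $\mathrm{tw}(L(G))\ge\frac23p\Delta-1$.*

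**Proof.** Let $G$ be the bipartite graph joining each hub of the crossroads to the switches in its scope. Its maximum degree is $3q$. Replacing $y^-$ and $y^+$ by $y$ in our decomposition gives $\mathrm{tw}(G)\le p+2$.

For each track and each $i\in[q]$, collect the edges incident with the $i$-th switches of the bundles of that track. These $3pq$ sets are disjoint, and each is connected in $L(G)$ because of the link hubs. By (★), two of them are adjacent whenever their tracks meet. So $L(G)$ has a minor $\Gamma$ on $[3]\times[p]\times[q]$ in which distinct vertices are adjacent if they agree in the first or in the second coordinate.

Take a tree decomposition of $\Gamma$. Each clique $\{r\}\times[p]\times[q]$ is contained in the bag of some node $x_r$. Let $x$ be the node common to the three paths between pairs of $x_1,x_2,x_3$. For $b\in[p]$, the clique $[3]\times\{b\}\times[q]$ is contained in the bag of some node $z_b$.

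At least two of the paths from $z_b$ to $x_1,x_2,x_3$ contain $x$, since otherwise two of the nodes $x_r$ could be joined while avoiding $x$. The bag of $x$ therefore contains at least $2q$ vertices with second coordinate $b$. Summing over $b$, this bag has size at least $2pq=\frac23p\Delta$. ◀

## 5 Matching algorithms

Both algorithms evaluate the same recurrence. The idea is to remember only the smaller half of the in-arcs of each stage. While at most half of them have been processed, we record how they are ordered. After that point, we guess how the remaining ones are ordered, pay for the stage, and record the guess instead.

### The recurrence

Assume that a tree decomposition of width $t$ is given. We discard isolated stages and assume that some arc remains. In polynomial time, the decomposition can be turned into a rooted one, of width at most $t$, with two properties. Each internal node has two children, and the leaves are in bijection with the arcs, the bag of a leaf being the two ends of its arc. To get this, attach a new leaf for each arc, duplicate bags to split nodes of high degree, delete the branches containing no new leaf, and suppress the nodes with one child. We write $B_x$ for the bag of a node $x$.

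A *plan below $x$* chooses an ordering of each bag in the subtree rooted at $x$, so that adjacent bags agree on their common stages. It gives a *bit* to every arc $(u,v)$ whose leaf is in this subtree, namely 1 if $u$ precedes $v$ at that leaf and 0 otherwise.

Every ordering of $\mathbb S$ induces a plan below the root. Conversely, every plan is induced by an ordering. To see this, process the bags from the top down. The stages of a new bag that have already been placed all lie in its parent's bag, and two linear orders that agree on their common elements have a common extension.

Let $In(v)$ be the set of arcs entering $v$, and let $d_v=|In(v)|$. Stages with $d_v=0$ lose no time, and we leave them out of all products below. For an assignment $\eta$ of bits to a set of arcs containing $In(v)$, define the monomial
$$F_v(\eta)=z^{\,cost(v,\{u\,:\,(u,v)\in In(v),\ \eta(u,v)=1\})}\in\mathbb N[z].$$
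Let $Z$ be the sum of $\prod_vF_v$ over all plans below the root. The minimum loss is the lowest exponent that occurs in $Z$.

We say that $v$ is *charged at $x$* if more than $d_v/2$ arcs of $In(v)$ are below $x$. If $v$ is charged at $x$, let $K_x(v)$ be the set of arcs of $In(v)$ that are not below $x$. Otherwise, let it be the set of those that are below $x$. Put $K_x=\bigcup_vK_x(v)$. A stage outside $B_x$ has all or none of its in-arcs below $x$, so it contributes nothing. Hence $|K_x|\le(t+1)d/2$.

For an ordering $\sigma$ of $B_x$ and $\kappa\in\{0,1\}^{K_x}$, define
$$Z_x(\sigma,\kappa)=\sum\ \prod_{v\text{ charged at }x}F_v .$$
The sum is over the plans below $x$ that order $B_x$ by $\sigma$ and agree with $\kappa$ on the arcs of $K_x$ below $x$. Each $F_v$ takes its bits from the plan for arcs below $x$, and from $\kappa$ for the other arcs. At a leaf, this table has constant size and is computed directly. At the root, $K_x$ is empty and the entries sum to $Z$.

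Now let $x$ have children $x_1$ and $x_2$. Write $K_1,K_2,K_3$ for $K_{x_1},K_{x_2},K_x$. Split $In(v)$ into the arcs $I_1(v)$ below $x_1$, the arcs $I_2(v)$ below $x_2$, and the remaining arcs $I_3(v)$. Let $H$ be the set of stages charged at $x$ but at neither child. There are four kinds of stages, listed below. The last column is used in the next subsection.

| Stage $v$ | $K_1(v)$ | $K_2(v)$ | $K_3(v)$ | Side |
|---|---|---|---|---|
| charged at $x_1$ | $I_2\cup I_3$ | $I_2$ | $I_3$ | 1 |
| charged at $x_2$ | $I_1$ | $I_1\cup I_3$ | $I_3$ | 2 |
| not charged at $x$ | $I_1$ | $I_2$ | $I_1\cup I_2$ | 3 |
| in $H$ | $I_1$ | $I_2$ | $I_3$ | free |

If $v\in H$, then all three sets $I_i(v)$ have size at most $d_v/2$. Moreover $I_1(v)$ and $I_2(v)$ are both nonempty, so $H\subseteq B_x$.

Fix $\sigma$. For $i=1,2$, let $T_i$ be the sum of the tables $Z_{x_i}(\sigma',\cdot)$ over the orderings $\sigma'$ that agree with $\sigma$ on their common stages. We claim that
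$$Z_x(\sigma,\kappa)=\sum_\eta T_1(\eta|_{K_1})\,T_2(\eta|_{K_2})\prod_{v\in H}F_v(\eta),\tag{1}$$
where $\eta$ ranges over the bit assignments to $K_1\cup K_2\cup K_3$ that extend $\kappa$.

Indeed, a plan below $x$ that uses $\sigma$ is a pair of plans below $x_1$ and $x_2$ that agree with $\sigma$. By the table, an arc of $K_1\cup K_2\cup K_3$ that lies in $I_i(v)$ belongs to $K_i$. So such a pair contributes to at most one $\eta$, namely the one that follows the two plans below $x$ and follows $\kappa$ elsewhere. This $\eta$ extends $\kappa$ exactly when the combined plan agrees with $\kappa$. The contribution is then the required product, because the stages charged at $x$ are partitioned into those charged at $x_1$, those charged at $x_2$, and $H$. This proves (1).

### A join is a matrix product

Give each stage a *side* in $\{1,2,3\}$ as in the table, choosing the sides of the stages of $H$ freely. We form three disjoint sets of arcs $E_1,E_2,E_3$. If $v$ has side $i$ and $\{i,j,k\}=\{1,2,3\}$, we put $I_j(v)$ into $E_k$ and $I_k(v)$ into $E_j$. Let $\ell=(\ell_1,\ell_2,\ell_3)$, where $\ell_i=|E_i|$, and let $\ell^*$ be the largest sum of two coordinates of $\ell$.

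A stage $v$ of side $i$ contributes $d_v-|I_i(v)|$ arcs in total. This number is 0 if $v\notin B_x$, and it is at most $d/2$ if $v\notin H$.

▶ **Lemma 8.** *For fixed $\sigma$ and any choice of sides, all the values (1) can be computed with one product of a $2^{\ell_2}\times2^{\ell_3}$ matrix by a $2^{\ell_3}\times2^{\ell_1}$ matrix, and $O(t\,2^{d+\ell^*})$ further additions and multiplications.*

**Proof.** For $\{i,j,k\}=\{1,2,3\}$, put $K_i'=E_j\cup E_k$. By the table, $K_i'$ is obtained from $K_i$ by replacing $I_i(v)$ with $In(v)\setminus I_i(v)$ for each $v\in H$ of side $i$. No replacement makes the set smaller. So all the intermediate sets have size at most $|K_i'|\le\ell^*$.

If $v\in H$ has side 1, the bits of $I_1(v)$ occur in (1) only in $T_1$ and $F_v$, and they are not fixed by $\kappa$. We multiply $T_1$ by $F_v$ and sum these bits out. Doing so for each such $v$ in turn gives a table indexed by the bits of $K_1'=E_2\cup E_3$. The same procedure on side 2 gives a table indexed by the bits of $K_2'=E_3\cup E_1$.

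The bits of $E_3$ now occur only in these two tables. Summing them out is the stated matrix product, and the result is indexed by the bits of $K_3'=E_1\cup E_2$. Finally, for each $v\in H$ of side 3, we multiply by $F_v$ and sum out the bits of $I_1(v)\cup I_2(v)$. This leaves the required table on $K_3$.

Apart from the matrix product, there are $|H|\le t+1$ steps. Each produces at most $2^{\ell^*}$ entries, and each entry is a sum of at most $2^d$ products. ◀

With the ordinary matrix product, this already matches Theorem 6.

▶ **Theorem 9.** *Every skeleton with $n$ stages, treewidth $t$ and maximum in-degree $d$ has a pure dynamic program with $2^{\frac23td+O(d+t\log t)}n$ gates. Given a tree decomposition of width $t$, ROUTING can be solved in time $2^{\frac23td+O(d+t\log t)}\|\mathbb S\|^{O(1)}$, even if the time gains are written in binary.*

**Proof.** Give each $v\in H$ a side $i$ for which $I_i(v)$ is largest. Each stage of $B_x$ then contributes at most $2d/3$ arcs, so $\ell_1+\ell_2+\ell_3\le\frac23(t+1)d$. The ordinary matrix product takes $O(2^{\ell_1+\ell_2+\ell_3})$ operations. There are $O(nd)$ nodes and at most $(t+1)!$ orderings per node, and forming $T_1$ and $T_2$ takes $O((t+1)!\,2^{(t+1)d/2})$ additions. Lemma 8 now gives the claimed number of operations.

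No subtraction is used. We may thus replace each polynomial by its lowest exponent, sums by minima, and products by sums. Entries that are empty sums are determined by the digraph and the decomposition, and are omitted. The inputs become 0 and the values $cost(v,P)$, which for a skeleton are integer linear forms.

To recover an ordering, go through the arcs one at a time. Fix the bit of an arc by deleting the entries of its leaf table that have the other bit, and rerun the algorithm to find a choice that preserves the optimum. In the end, the bits are those of an optimal ordering, and a topological sort produces one. ◀

### Choosing the sides for fast multiplication

Let $\omega(a,b,c)$ be the exponent, over $\mathbb Q$, of multiplying an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix. This function is symmetric, monotone, positively homogeneous and subadditive (see [14]). It satisfies $\max\{a+b,b+c,a+c\}\le\omega(a,b,c)\le a+b+c$.

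We use the following extension of the bound $\omega(1,1,1)\le9/4$ of [15]. It is due to Uznański [17, Theorem 1.1], and it also appears in Amanov, van den Berg and Zuiddam [1, Theorem 1.2].

▶ **Theorem 10** ([1, 17])**.** *Let $a\ge b\ge c>0$. If $c(a+b)\le ab$, then $\omega(a,b,c)=a+b$. Otherwise, $\omega(a,b,c)\le(ab+bc+ca)^2/(4abc)$.*

It follows that, for all $n_1,n_2,n_3\ge0$,
$$\omega(n_2n_3,\ n_1n_3,\ n_1n_2)\le\tfrac14(n_1+n_2+n_3)^2.\tag{2}$$
To check this, assume $n_1\ge n_2\ge n_3$. If $n_3=0$, or if the first case of the theorem applies, the left side is at most $n_1(n_2+n_3)$, which suffices. In the second case, the bound of the theorem equals the right side of (2).

Inequality (2) suggests sending each stage of $H$ in the direction of a uniformly random in-arc. We use a deterministic version of this rule.

▶ **Lemma 11.** *The sides can be chosen in polynomial time so that $\omega(\ell)\le(t+7)d/2$.*

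**Proof.** Consider a stage $v$ and put $n_i=|I_i(v)|$. According to its side, its contribution to $\ell$ is
$$r_v^1=(0,n_3,n_2),\qquad r_v^2=(n_3,0,n_1),\qquad\text{or}\qquad r_v^3=(n_2,n_1,0).$$
If $v\notin H$, its contribution has coordinate sum at most $d/2$, so its $\omega$-value is at most $d/2$. If $v\in H$, assign it fractionally, with weight $n_i/d_v$ on side $i$. It then contributes
$$\sum_{i=1}^3\frac{n_i}{d_v}\,r_v^i=\frac2{d_v}\,(n_2n_3,\ n_1n_3,\ n_1n_2).$$
By (2), this vector has $\omega$-value at most $d_v/2$. Only stages of $B_x$ contribute, so by subadditivity the total $\bar\ell$ of all contributions satisfies $\omega(\bar\ell)\le(t+1)d/2$.

The fractional assignments of $H$ that give the same total $\bar\ell$ form a nonempty polytope. It is defined by nonnegativity and by $|H|+3$ equations, one per stage and one per coordinate. Compute a vertex of this polytope. It has at most $|H|+3$ nonzero coordinates, so at most three stages are split between sides.

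Keep the sides of the unsplit stages, and give arbitrary sides to the others. Coordinatewise, $\ell$ is then at most $\bar\ell$ plus three vectors of coordinate sum at most $d$. Hence $\omega(\ell)\le(t+1)d/2+3d$. ◀

▶ **Theorem 12.** *For every fixed $\epsilon>0$, given a tree decomposition of width $t$, ROUTING can be solved in time*
$$O_\epsilon\Big(2^{(1/2+\epsilon)td+O(d+t\log t)}\,(\|\mathbb S\|+\mu)^{O(1)}\Big),$$
*where $\mu$ is the total time that the events can save.*

**Proof.** We may assume $\epsilon\le1$. The shape $\ell$ depends on the input, so we first check that one procedure multiplies matrices of every shape with $O_\epsilon(2^{(1+\epsilon)\omega(\ell)})$ operations.

Let $k=\lceil6/\epsilon\rceil$. For each of the finitely many shapes $g\in\{0,\frac1k,\dots,1\}^3$, fix a recursive bilinear algorithm over $\mathbb Q$ that uses $O(N^{\omega(g)+1/k})$ operations. Given $\ell\ne0$, put $s=\ell_1+\ell_2+\ell_3$, and note that $s\le\frac32\omega(\ell)$. Round $\ell/s$ up to such a shape $g$, pad the matrices with zeros, and take $N=2^s$. The exponent of 2 in the number of operations is at most $\omega(\ell)+4s/k\le(1+\epsilon)\omega(\ell)$.

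We now compute $Z$ by recurrence (1), using Lemma 8 with the sides of Lemma 11. Since $\ell^*\le\omega(\ell)\le(t+7)d/2$, the number of operations for one node and one ordering is
$$O_\epsilon\Big(2^{(1+\epsilon)(t+7)d/2}+(t+1)!\;2^{(t+9)d/2}\Big).\tag{3}$$
There are $O(nd\,(t+1)!)$ such pairs.

It remains to bound the cost of an operation. All operands are polynomials of degree $O(\mu)$. The coefficients of the tables $Z_x$ count plans, so they are at most $n!$. The steps of Lemma 8 sum over $O(td)$ bits. The bilinear algorithms have fixed rational constants and recursion depth $O(td)$. All coefficients therefore have polynomial bit length, and each operation takes time $(\|\mathbb S\|+\mu)^{O(1)}$.

The lowest exponent of $Z$ is the minimum loss, and an optimal ordering is recovered as in Theorem 9. ◀

For fixed treewidth, the upper and lower bounds on the coefficient of $d$ differ by only an additive constant.

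▶ **Corollary 13.** *For fixed $t\ge4$, let $c_t$ be the infimum of the numbers $c$ such that ROUTING, with time gains written in unary and treewidth at most $t$, can be solved in time $2^{cd}\|\mathbb S\|^{O(1)}$. Then $c_t\le(t+9)/2$. Under SETH, also $c_t\ge(t-3)/2$.*

**Proof.** For fixed $t$, a tree decomposition can be found in linear time [2]. The upper bound is (3) with $\epsilon$ small enough. The lower bound is Theorem 3. ◀

## 6 Conclusion

The coefficient of $td$ in Lafond's running time can be lowered to $2/3$ by pure dynamic programming, and no further. For polynomially bounded time gains, it can be brought arbitrarily close to $1/2$, and under SETH no further. This second setting covers time counted in frames, as long as the game is not exponentially long.

For unrestricted algorithms and time gains written in binary, our results only place the optimal coefficient between $1/2$ (under SETH) and $2/3$. We leave this gap open, along with the exact value of $c_t$. Our bounds are tight when $t$ and $d/\log t$ are both large. It would also be interesting to understand the range where $d$ is of order $\log t$, in which the orderings of a bag cost about as much to remember as its weapons.
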